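# CONVERSE STATE-DIMENSION LAWS AND INTEGRALITY AT THE CRITICAL CONTEXT EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lag window is a special linear state, so a context defect of order $L^{-\beta}$ yields a state defect $O(r^{-\beta})$. We ask how much smaller the state defect can be. The setting is one-step mean-square prediction of a stationary vector process satisfying the Szegö condition, by stable linear time-invariant predictors with $r$ states. If the context defect has exact order $L^{-\beta}$, we prove that the state defect is at least a constant times $r^{-2\beta/(1-\beta)}$ for $0<\beta<1$, and at least $e^{-O(r)}$ for $\beta>1$. Scalar Gaussian examples attain both rates. At $\beta=1$ the answer is arithmetic. Suppose that the defect covariance, whitened by the innovation covariance, is $K/L+o(1/L)$ with $K\ne0$. Then the state defect is at least $e^{-O(r)}$ unless $\operatorname{tr}K$ is an integer no smaller than $\operatorname{rank}K$. Every exceptional $K$ occurs for a process, possibly complex, whose state defect vanishes at $r=\operatorname{tr}K$. In particular, the exponential lower bound holds for every process with the first-order context law of a common-order FARIMA process. For no $K$ can it be replaced by a prescribed subexponential bound.

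## 1. Introduction

A sequence model can remember by storing a window of observations or by updating a state, as in S4 [2] and Mamba [3]. The paper [1] measures both against the full-past predictor. Its *context defect* $\mathcal E_{\rm ctx}(L)$ is the excess risk of the best predictor with $L$ lags. Its linear *state defect*, written here as $\mathcal E_r$, is the infimal excess risk of stable linear time-invariant predictors with $r$ states. A shift register turns a context law $L^{-\beta}$ into the bound $\mathcal E_r=O(r^{-\beta})$ [1, Corollaries 7.15 and 10.18], and Remark 7.16 there notes that a state may do better.

For particular processes it does much better. Song [4] proved the rate $e^{-\Theta(\sqrt r)}$ for FARIMA$(0,d,0)$, $0<d<\frac12$, whose context defect has order $1/L$. His lower bound and the finite-Hankel bound of [1, Theorem 11.4] both use the predictor coefficients. A context law carries much less information: in the scalar case it sees only the moduli of the partial autocorrelations.

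Our aim is to find the lower bounds that a context law forces by itself, and so the largest possible improvement on the shift register. Under the Szegö condition, $\mathcal E_{\rm ctx}(L)\asymp L^{-\beta}$ leads to three regimes.

(i) For $0<\beta<1$, one has $\mathcal E_r\gtrsim r^{-2\beta/(1-\beta)}$, and this order is attained.

(ii) For $\beta>1$, one has $\mathcal E_r\ge e^{-O(r)}$, and exponential decay is attained.

(iii) For $\beta=1$, the amplitude matters. If the process is scalar with innovation variance $\sigma^2$ and $\mathcal E_{\rm ctx}(L)\sim c\sigma^2/L$, then $\mathcal E_r\ge e^{-O(r)}$ whenever $c$ is not an integer. For each positive integer $c$, it is possible that $\mathcal E_c=0$. For vector processes, sums of orthogonal projections replace the integers.

The third statement is the main result. Integers occur classically in this setting: a fixed scalar rational spectral density with zeros of orders $2m_j$ on the circle has Toeplitz exponent $\sum m_j^2$ [5]. Such asymptotics do not give (iii), since the degree and the roots of an approximating model change with the accuracy. We prove a limit theorem that is uniform in both.

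## 2. Setting and Main Definitions

Let $(X_t)$ be a centered stationary process in $\mathbb C^q$. The following is in force throughout.

**Assumption 2.1 (Szegö regime).** The process has a spectral density $W$ with $\log\det W\in L^1$. Its innovation covariance $\Sigma$ is therefore positive definite.

All predictions are linear least-squares projections. For real or circular Gaussian processes they are the Bayes predictors of [1].

**Definition 2.2 (Context defect).** Let $V_L$ be the error covariance of $X_{t+1}$ given the preceding $L$ observations. Set
$$\mathcal E_{\rm ctx}(L):=\operatorname{tr}(V_L-\Sigma),\qquad \Delta(L):=\Sigma^{-1/2}(V_L-\Sigma)\Sigma^{-1/2},\qquad \ell(L):=\log\det(I+\Delta(L)).$$

**Definition 2.3 (State defect).** An *$r$-state predictor* is a recursion $s_t=As_{t-1}+BX_t$ in $\mathbb C^r$, where $A$ has spectral radius below one, together with an output $Cs_t$. Its *excess risk* is $\mathbb E\|X_{t+1}-Cs_t\|^2-\operatorname{tr}\Sigma$. The infimum of this quantity is $\mathcal E_r$.

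This is $\mathcal E_r^{\rm MIMO}$ in [1]. Our scalar examples use real processes and real predictors, so they apply also to $\mathcal E_r^{\rm LTI}$.

**Definition 2.4 (Superexponential compressibility).** The process is *superexponentially compressible* if there is no finite $C_1$ such that $\mathcal E_r\ge e^{-C_1r}$ for all $r\ge1$.

Replacing $X_t$ by $\Sigma^{-1/2}X_t$ preserves $\Delta$ and changes both defects by bounded factors, as in [1, Section 13]. We therefore take $\Sigma=I$ in all proofs. Constants may depend on the process. Since $\Delta$ is bounded, $\ell(L)\asymp\mathcal E_{\rm ctx}(L)$.

The *error filter* of a predictor is $Q(z)=I-zC(I-zA)^{-1}B$. Predictors with $L$ lags have as error filters the polynomials of degree at most $L$ with constant term $I$. A scalar rational $Q$ of degree at most $r$, with $Q(0)=1$ and no pole in the closed disk, is the error filter of an $r$-state predictor.

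Each example below is specified by an outer function $D$ with $D(0)=I$, driven by standard Gaussian white noise. By [1, Theorem 10.7], the excess risk of $Q$ is then
$$\|QD-I\|_{H^2}^2=\|QD\|_{H^2}^2-q. \tag{2.1}$$

## 3. Slow Context Laws and a Sharp Polynomial Obstruction

### 3.1. The lower bound

**Theorem 3.1 (Imported classical baseline: Halász [6]; see also [7]).** *For each $m\ge1$ there is a polynomial $h$ of degree at most $m$ with $h(0)=1$, $h(1)=0$, and $|h|\le e^{2/m}$ on the closed disk.*

Multiplying copies of $h$ to prescribe several zeros is a standard device; see [7, 8], and [9] for related one-sided filters. Here it gives the following comparison.

**Proposition 3.2 (Lags simulate states).** *For all $r,m\ge1$,*
$$\operatorname{tr}\Sigma+\mathcal E_{\rm ctx}(rm)\le e^{4r/m}(\operatorname{tr}\Sigma+\mathcal E_r).$$

*Proof.* Let $Q$ be an $r$-state error filter, and let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $A$. The function $Q(z)\prod_j(1-\lambda_jz)$ is a polynomial of degree at most $r$. Hence $Q(z)\prod_jh(\lambda_jz)$ is a polynomial of degree at most $rm$ with constant term $I$. Its risk is at most $e^{4r/m}$ times that of $Q$. □

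**Theorem 3.3 (Converse law for $\beta<1$).** *If $0<\beta<1$ and $\mathcal E_{\rm ctx}(L)\gtrsim L^{-\beta}$, then $\mathcal E_r\gtrsim r^{-2\beta/(1-\beta)}$.*

*Proof.* Proposition 3.2 gives $\mathcal E_r\ge e^{-4r/m}\mathcal E_{\rm ctx}(rm)-4qr/m$. Take $m=\lceil ur^{(1+\beta)/(1-\beta)}\rceil$ with $u\ge1$. The right side is at least $(c_0u^{-\beta}-4q/u)\,r^{-2\beta/(1-\beta)}$, where $c_0>0$ does not depend on $u$. Fix $u$ large. □

### 3.2. A matching example

**Theorem 3.4 (Sharpness for $\beta<1$).** *For each $0<\beta<1$ there is a scalar Gaussian process with $\mathcal E_{\rm ctx}(L)\asymp L^{-\beta}$ and $\mathcal E_r\asymp r^{-2\beta/(1-\beta)}$.*

*Proof.* Put $s=(1+\beta)/(1-\beta)$, $\delta_k=k^{-s}$, $\rho_k=1-\delta_k$, and
$$D(z)=\prod_{k\ge1}\frac{1-z}{1-\rho_kz}.$$
The $k$th factor is outer with supremum norm $2/(1+\rho_k)\le1+\delta_k$. So $D$ is bounded. It is outer by monotone convergence, applied to the logarithmic moduli of the factors divided by their norms.

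Use $Q(z)=(1-\rho z)^{-r}\prod_{k\le r}(1-\rho_kz)$ in (2.1) and let $\rho\uparrow1$. This gives
$$\mathcal E_r\le\prod_{k>r}(1+\delta_k)^2-1\lesssim r^{1-s}=r^{-2\beta/(1-\beta)}.$$
Proposition 3.2, with $r=\lceil L^{(1-\beta)/2}\rceil$ and $m=\lfloor L/r\rfloor$, then yields $\mathcal E_{\rm ctx}(L)\lesssim L^{-\beta}$.

For the reverse bound, let $p$ be the optimal error polynomial of degree at most $L$. It is real and has no zeros in the disk. Thus $g=pD$ is outer with $g(0)=1$, and for normalized arc length
$$\int\big(|g|^2-1-\log|g|^2\big)=\mathcal E_{\rm ctx}(L).$$
Let $n=\lceil(4L)^{1/(1+s)}\rceil$, $\theta=n^{-s}$, and $x=1-\theta$. Each zero of $p$ contributes at most $1$ to the real part of $p'(x)/p(x)$, so $p'(x)/p(x)\le L\le n/(4\theta)$. Since $1-\rho_kx\le2\delta_k$ for $k\le n$,
$$\frac{D'(x)}{D(x)}=-\sum_k\frac{\delta_k}{\theta(1-\rho_kx)}\le-\frac n{2\theta}.$$
Differentiate the outer representation of $g$, and apply $|y|\le2(e^y-1-y)+2$ with $y=\log|g|^2$. We obtain
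$$\frac n{4\theta}\le\Big|\frac{g'(x)}{g(x)}\Big|\le\int\frac{\big|\log|g(\zeta)|^2\big|}{|\zeta-x|^2}\le\frac{2\mathcal E_{\rm ctx}(L)}{\theta^2}+\frac2\theta.$$
Hence $\mathcal E_{\rm ctx}(L)\ge\theta(n/8-1)\gtrsim L^{-\beta}$ for large $L$. Theorem 3.3 completes the proof. □

## 4. Finite-State Reduction and Fast Context Laws

### 4.1. An exact model with nearly the same context defects

For $\beta\ge1$, Proposition 3.2 gives no lower bound once $r$ is large. We instead replace the process by one that $r$ states predict exactly.

**Proposition 4.1 (Finite-state model).** *Suppose that an $r$-state predictor with transition matrix $A$ has excess risk at most $\epsilon$, where $\epsilon>0$. Then there are a $q\times r$ matrix $H$ and matrices $S_0\succeq S_1\succeq\cdots\succeq0$ with the following properties. Put*
$$G_n:=\sum_{j=0}^{n-1}A^{*j}H^*HA^j,\qquad \widetilde\Delta(L):=HS_LH^*,\qquad \widetilde\ell(L):=\log\det(I+\widetilde\Delta(L)).$$
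*For all $L\ge0$ and $n\ge1$,*
$$\det(I+S_LG_n)=\exp\sum_{j=L}^{L+n-1}\widetilde\ell(j), \tag{4.1}$$
$$S_{L+n}=A^nS_L^{1/2}\big(I+S_L^{1/2}G_nS_L^{1/2}\big)^{-1}S_L^{1/2}A^{*n}. \tag{4.2}$$
*With the normalization $\Sigma=I$, and a constant $C_0$ depending only on the process,*
$$\|\widetilde\Delta(L)-\Delta(L)\|+|\widetilde\ell(L)-\ell(L)|\le C_0\sqrt{L\epsilon}\qquad\big(1\le L\le1/(32\epsilon)\big). \tag{4.3}$$

*Proof.* Replace $C$ by the optimal readout for the given state. Then $e_{t+1}=X_{t+1}-Cs_t$ is orthogonal to $s_t$. Its covariance $V$ satisfies $V\succeq I$ and $\operatorname{tr}(V-I)\le\epsilon$. Let $S_0$ be the covariance of $s_t$, and put $H=V^{-1/2}C$.

Take mutually orthogonal vectors $\widetilde s_0,\widetilde e_1,\widetilde e_2,\dots$ with covariances $S_0,V,V,\dots$, and define
$$\widetilde X_{t+1}=C\widetilde s_t+\widetilde e_{t+1},\qquad \widetilde s_{t+1}=A\widetilde s_t+B\widetilde X_{t+1}.$$
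The pairs $(s_0,e_1)$ and $(\widetilde s_0,\widetilde e_1)$ have the same covariance. Therefore $\widetilde s_1$ has covariance $S_0$, and the model is second-order stationary.

Let $S_L$ be the error covariance of $\widetilde s_L$ given $\widetilde X_1,\dots,\widetilde X_L$. Stationarity gives $S_{L+1}\preceq S_L$. The model's prediction error covariance is $\widetilde V_L=V+CS_LC^*$.

Let $\xi$ be the error in the estimate of $\widetilde s_L$. Given the first $L$ observations, a unit block-triangular transformation turns the next $n$ into
$$CA^j\xi+\widetilde e_{L+j+1},\qquad 0\le j<n.$$
Their joint covariance has determinant $(\det V)^n\det(I+S_LG_n)$. This also equals $\prod_{j=L}^{L+n-1}\det\widetilde V_j$, which proves (4.1). The state $\widetilde s_{L+n}$ is $A^n\xi$ plus a linear function of the observations. The least-squares formula for the error covariance of $\xi$ then gives (4.2).

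For (4.3), set $n=L+1$, so that $n\epsilon\le1/16$. Let $R$ be the covariance of
$$(S_0^{-1/2}s_0,\ V^{-1/2}e_1,\ \dots,\ V^{-1/2}e_n),$$
with the first block taken on the range of $S_0$. The diagonal blocks of $R$ are identities. The error covariance of each $e_j$ given the earlier blocks is at least $\Sigma=I$, so $\det R\ge(\det V)^{-n}\ge e^{-n\epsilon}$. The eigenvalues of $R$ therefore satisfy
$$\sum_i(\mu_i-1-\log\mu_i)\le n\epsilon.$$
It follows that $\|R-I\|\le\eta:=2\sqrt{n\epsilon}$.

The same linear map sends $(s_0,e_1,\dots,e_n)$ to $(X_1,\dots,X_n)$ in the process and in the model. Loewner inequalities pass to Schur complements, so $(1-\eta)\widetilde V_L\preceq V_L\preceq(1+\eta)\widetilde V_L$. Together with $\|V-I\|\le\epsilon$ and $V_L\preceq V_0$, this proves (4.3). □

We call $(A,H,(S_L))$ a *model*. Its function $\widetilde\ell$ is nonincreasing.

### 4.2. The exponential law for $\beta>1$

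**Theorem 4.2 (Converse law for $\beta>1$).** *Let $\beta>1$. If $\mathcal E_{\rm ctx}(L)\asymp L^{-\beta}$, then $\mathcal E_r\ge e^{-O(r)}$. Some scalar Gaussian process with this context law has $\mathcal E_r\lesssim2^{-\beta r}$.*

*Proof.* Suppose that an $r$-state predictor has excess risk at most $c_0N^{-2\beta-1}$, where $N\ge2$ and $c_0$ is a small constant. By (4.3), $\widetilde\ell(j)\asymp j^{-\beta}$ for $1\le j\le2N$, with constants independent of $N$ and $r$.

The sequences $(HA^jx)_{0\le j<N}$, $x\in\mathbb C^r$, form a space of dimension at most $r$. Take an orthonormal basis $(f_i)$ and put $\kappa_j=\sum_i\|f_i(j)\|^2$. Then $\sum_j\kappa_j\le r$, and Cauchy–Schwarz gives $A^{*j}H^*HA^j\preceq\kappa_jG_N$.

Take the trace against $S_j$. By (4.2), $S_{2j}\preceq A^jS_jA^{*j}$. Using also (4.1), for $1\le j<N$ we get
$$\widetilde\ell(2j)\le\operatorname{tr}(HS_{2j}H^*)\le\kappa_j\operatorname{tr}(S_jG_N)\le\kappa_j\Big(\exp\sum_{i=j}^{j+N-1}\widetilde\ell(i)-1\Big)\lesssim\kappa_jj^{1-\beta}.$$
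Thus $\kappa_j\ge c_1/j$ and $r\ge c_1\log N$. For $N=\lfloor e^{r/c_1}\rfloor+1$ this is impossible, which proves the lower bound.

For the example, put
$$P(z)=c_2\sum_{j\ge1}\frac{2^{-j(\beta+1)/2}}{1-(1-2^{-j})z},\qquad D=\frac1{1-zP},$$
with $c_2>0$ so small that $\|P\|_\infty\le\frac12$. Then $|D|$ is bounded above and below, and the $n$th Taylor coefficient of $P$ has order $(n+1)^{-(\beta+1)/2}$. By (2.1), $\mathcal E_{\rm ctx}(L)\asymp L^{-\beta}$. The $j$th summand has $H^2$ norm $O(2^{-j\beta/2})$, so keeping $r$ summands gives $\mathcal E_r\lesssim2^{-\beta r}$. □

## 5. Separated Scales and Polynomial Limits

This section contains the main argument. All but $O(r)$ dyadic scales are far from the time scales set by the eigenvalues of $A$. At such a scale, the determinant in (4.1) is asymptotically a polynomial, provided $j\widetilde\ell(j)$ stays bounded.

### 5.1. Counting exceptional scales

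**Definition 5.1 (Separated scale).** Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $A$, with multiplicity, and put $a_j=1-|\lambda_j|$. For $\Lambda\ge2$, the integer $L$ is *$\Lambda$-separated* if

(a) $\sum_j\min\{La_j,\,(La_j)^{-1}\}\le1/\Lambda$;

(b) no pair satisfies $1/\Lambda<L|\lambda_i-\lambda_j|<\Lambda$.

**Lemma 5.2 (Few exceptional scales).** *At most $C_\Lambda r$ powers of two fail to be $\Lambda$-separated, where $C_\Lambda$ depends only on $\Lambda$.*

*Proof.* The left side of (a), summed over all powers of two, is at most $4r$. So (a) fails at most $4\Lambda r$ times.

Let $n(d)$ be the largest size of a set of eigenvalues with mutual distances at least $d$. Suppose that $d=|\lambda_i-\lambda_j|>0$, and take a set attaining $n(2d)$. If both $\lambda_i$ and $\lambda_j$ were at distance less than $d/2$ from this set, their nearest points would coincide, forcing $|\lambda_i-\lambda_j|<d$. Hence $n(d/2)>n(2d)$.

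A failure of (b) thus gives $n(1/(2\Lambda L))>n(2\Lambda/L)$. Since $n$ is monotone and at most $r$, this happens for at most $r\lceil\log_2(4\Lambda^2)\rceil$ powers of two. □

### 5.2. The limit theorem

**Theorem 5.3 (Polynomial limit).** *Fix $M>0$. Consider a sequence of models of arbitrary dimensions, with integers $L\to\infty$ and numbers $\Lambda\to\infty$. Suppose that $L$ is $\Lambda$-separated and that $j\widetilde\ell(j)\le M$ for $L\le j\le\Lambda L$. Then, along a subsequence, there is a polynomial $\tau$ such that*
$$\det(I+S_LG_{\lfloor tL\rfloor})\longrightarrow\tau(t)\qquad(t\ge0).$$
*If also $L\widetilde\Delta(L)\to K$ and $\tau'(0)=\operatorname{tr}K$, then $\operatorname{rank}K\le\deg\tau$.*

*Proof.* All estimates are taken along the sequence. They are independent of the dimension, and uniform for time indices $n\le tL$ when $t$ is fixed. We use Fischer's inequality: deleting the off-diagonal blocks of a positive definite matrix does not decrease its determinant.

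*Step 1: adapted coordinates.* By (4.2) and $S_{L+1}\preceq S_L$, the range of $S_L$ is invariant under $A$. On this range, set
$$T=S_L^{-1/2}AS_L^{1/2},\qquad J=S_L^{1/2}H^*HS_L^{1/2},\qquad \Phi_n=\sum_{j<n}T^{*j}JT^j.$$
The eigenvalues of $T$ are among those of $A$, so they satisfy (a) and (b). The inequality $S_{L+1}\preceq S_L$ reads $T(I+J)^{-1}T^*\preceq I$. Equivalently,
$$T^*T=I+J-F\qquad\text{with }F\succeq0. \tag{5.1}$$
By (4.1),
$$\det(I+\Phi_n)=\det(I+S_LG_n)\le(1+2n/L)^M. \tag{5.2}$$
The case $n=1$ gives $\operatorname{tr}J=O(1/L)$. Hence $\|T\|\le1+O(1/L)$ and $\|T^n\|=O(1)$.

*Step 2: fast modes are negligible.* Call $\lambda_j$ *slow* if $La_j\le1$, and *fast* otherwise. By (a),
$$\sum_{\rm slow}a_j=o(1/L),\qquad \sum_{\rm fast}1/a_j=o(L). \tag{5.3}$$
Split the space into the slow spectral subspace and its orthogonal complement, so that
$$T=\begin{pmatrix}T_s&Z\\0&T_f\end{pmatrix}.$$
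Either block may be absent. Subscripts $s$ and $f$ will denote diagonal blocks.

We have $T_s^*T_s=I+J_s-F_s$, so $\log\det(T_s^*T_s)\le\operatorname{tr}(J_s-F_s)$. By (5.3), the left side is $o(1/L)$. Therefore
$$\operatorname{tr}F_s=O(1/L),\qquad \|T_s^*T_s-I\|_1=O(1/L), \tag{5.4}$$
where $\|\cdot\|_1$ is the trace norm.

Put $\rho=\max\{1,\|T\|\}$. Let $b$ be the Blaschke product whose zeros are the eigenvalues of the contraction $T_f/\rho$. Then $b(T_f/\rho)=0$, and $\|b'\|_\infty\le2\sum_{\rm fast}1/a_j=o(L)$.

By Jackson's theorem, there is a trigonometric polynomial $v$ of degree at most $m$ with $\|\bar b-v\|_\infty=O(\|b'\|_\infty/m)$. Von Neumann's inequality, applied to the analytic function $z^m-bz^mv$, bounds $\|(T_f/\rho)^m\|$ by the same quantity. We can thus choose an integer $m=o(L)$, $m\ge1$, with
$$\|T_f^m\|\le\tfrac12,\qquad \|T_f^i\|\le2\quad(0\le i\le m).$$

Take a unit vector $y$ in the complement, and put $y_i=T_f^iy$. Then $\sum_i\|y_i\|=O(m)$. By (5.1),
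$$\|F^{1/2}y_i\|^2\le\|y_i\|^2-\|y_{i+1}\|^2+(\operatorname{tr}J)\|y_i\|^2.$$
The sum over $km\le i<(k+1)m$ is $O(4^{-k})$. Cauchy–Schwarz on these blocks gives $\sum_i\|F^{1/2}y_i\|=O(\sqrt m)$.

The off-diagonal block of (5.1) says that $T_s^*Zy_i$ is the slow component of $(J-F)y_i$. The slow component of $Fy_i$ has norm at most $\|F_s\|^{1/2}\|F^{1/2}y_i\|$. By (5.4),
$$\sum_i\|Zy_i\|=O\big(m/L+\sqrt{m/L}\big)=o(1).$$
Let $P_f$ be the projection onto the complement. The triangular form of $T$ now gives $\|T^jP_f\|\le\|T_f^j\|+o(1)$, and hence
$$\operatorname{tr}(\Phi_n)_f\le\operatorname{tr}J\sum_{j<n}\|T^jP_f\|^2=o(1).$$
Write $\Psi_n=(\Phi_n)_s=\sum_{j<n}T_s^{*j}J_sT_s^j$. Interlacing and Fischer's inequality yield
$$\det(I+\Psi_n)\le\det(I+\Phi_n)\le(1+o(1))\det(I+\Psi_n). \tag{5.5}$$

*Step 3: distinct frequencies decouple.* Put $T_s$ in Schur form, with strictly upper triangular part $U$. Let $\mu_i$ be the eigenvalues of $T_s^*T_s$. Since $\sum\log\mu_i=\sum_{\rm slow}\log|\lambda_j|^2\le\sum_{\rm slow}(|\lambda_j|^2-1)$, estimate (5.4) gives
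$$\|U\|_F^2=\sum_i\mu_i-\sum_{\rm slow}|\lambda_j|^2\le\sum_i(\mu_i-1-\log\mu_i)=O(L^{-2}).$$

By (b), the relation $L|\lambda_i-\lambda_j|\le1/\Lambda$ is an equivalence relation. In each class of slow eigenvalues, replace all members by the radial projection of one member onto the circle. This gives a diagonal unitary $\Theta$ whose distinct entries are at least $\Lambda/(2L)$ apart. In operator norm,
$$T_s=\Theta(I+Y/L)+o(1/L),\qquad Y:=L\Theta^*U,\qquad \|Y\|_F=O(1).$$

Let $\mathcal P$ delete the entries of a matrix that join distinct eigenvalues of $\Theta$. Summing a geometric series in each entry gives, for every matrix $B$,
$$\Big\|\sum_{j<n}\Theta^{-j}(B-\mathcal PB)\Theta^j\Big\|_F\le\frac{4L}\Lambda\|B\|_F. \tag{5.6}$$
Set $Y_0=\mathcal PY$ and $J_0=L\mathcal PJ_s$. Then $Y_0$ is strictly upper triangular, $J_0\succeq0$, and $\|Y_0\|_F+\operatorname{tr}J_0=O(1)$.

The matrices $R_j=\Theta^{-j}T_s^j$ are bounded and satisfy
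$$R_{j+1}-R_j=L^{-1}\Theta^{-j}Y\Theta^jR_j+o(1/L).$$
Summation by parts with (5.6) gives $R_n=I+L^{-1}\sum_{j<n}Y_0R_j+o(1)$. By the discrete Gronwall inequality,
$$R_n=e^{nY_0/L}+o(1). \tag{5.7}$$

In $\Psi_n=\sum_{j<n}R_j^*\Theta^{-j}J_s\Theta^jR_j$, first replace $R_j$ by $e^{jY_0/L}$. The error is $o(1)$ in trace norm. Next replace $\Theta^{-j}J_s\Theta^j$ by $\mathcal PJ_s$. By (5.6) and summation by parts, this error is $o(1)$ in Frobenius norm. It has trace zero, because $Y_0$ commutes with $\Theta$.

On positive semidefinite matrices, the gradient of $B\mapsto\log\det(I+B)-\operatorname{tr}B$ has Frobenius norm at most $\operatorname{tr}B$. So neither replacement affects the limit of the determinant. Passing from the Riemann sum to an integral and using (5.5), we obtain
$$\det(I+\Phi_{\lfloor tL\rfloor})=\det\Big(I+\int_0^te^{uY_0^*}J_0e^{uY_0}\,du\Big)+o(1). \tag{5.8}$$

*Step 4: the generator is asymptotically nilpotent.* Telescoping $T_s^*T_s\preceq I+J_s$ gives $T_s^{*n}T_s^n\preceq I+\Psi_n$. Thus the product of any subcollection of the eigenvalues of $T_s^{*n}T_s^n$ is at most $\det(I+\Psi_n)$. The product of all of them tends to $1$, by (5.3). This bounds both $T_s^n$ and its inverse. From (5.2), (5.5) and (5.7),
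$$\|e^{tY_0}\|\le(1+2|t|)^{M/2}+o(1)\qquad\text{for every real }t. \tag{5.9}$$

Let $\gamma_i$ be the squared norm of row $i$ of $Y_0$. Strict triangularity gives $|(Y_0x)_i|^2\le\gamma_i\sum_{l>i}|x_l|^2$. Iterating,
$$\|Y_0^j\|^2\le\sum_{i_1<\cdots<i_j}\gamma_{i_1}\cdots\gamma_{i_j}\le\|Y_0\|_F^{2j}/j!.$$
For any choice of unit vectors $x,y$ along the sequence, the functions $\langle e^{zY_0}x,y\rangle$ are therefore dominated by $\sum_j(C_2|z|)^j/(j!)^{3/2}$, with $C_2$ fixed. They form a normal family, and each limit has order at most $2/3$.

By (5.9) and the Phragmén–Lindelöf principle in the upper and lower half-planes, each limit is a polynomial of degree at most $M/2$. Choosing $x,y$ to attain the norm of $Y_0^k$, we conclude that
$$\|Y_0^k\|\to0,\qquad k:=\lfloor M/2\rfloor+1.$$

*Step 5: the determinant is asymptotically a polynomial.* Put $Z_j=J_0^{1/2}Y_0^j/j!$ and
$$\Omega(z)=\sum_{i,j=0}^{k-1}\frac{z^{i+j+1}}{i+j+1}Z_i^*Z_j.$$
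By Step 4, the integral in (5.8) is $\Omega(t)+o(1)$ in trace norm. The entire functions $\det(I+\Omega(z))$ are locally uniformly bounded. Along a subsequence they converge to an entire function $\tau$. For $t\ge0$, this is the limit of (5.8), so $1\le\tau(t)\le(1+2t)^M$.

Let $\mathbf Z_u$ be the block column with entries $u^{j+1/2}Z_j$. Then $\Omega(z)=\mathbf Z_{|z|}^*(h\otimes I)\mathbf Z_{|z|}$, where the $k\times k$ matrix $h$ has norm at most $k$. For $z>0$, $h$ is the Hilbert matrix; let $c_k\in(0,1]$ be its least eigenvalue. Since $\mathbf Z_{vu}^*\mathbf Z_{vu}\succeq v\,\mathbf Z_u^*\mathbf Z_u$ for $v\ge1$,
$$|\det(I+\Omega(z))|\le\det\big(I+k\,\mathbf Z_{|z|}^*\mathbf Z_{|z|}\big)\le\det\big(I+\Omega(k|z|/c_k)\big).$$
In the limit, $|\tau(z)|\le(1+2k|z|/c_k)^M$ on the whole plane. By Liouville's theorem, $\tau$ is a polynomial.

*Step 6: the rank bound.* We have $\tau'(0)=\lim\operatorname{tr}J_0=\lim L\operatorname{tr}J_s$. The matrices $J$ and $\widetilde\Delta(L)$ have the same nonzero eigenvalues. Under the additional hypotheses, it follows that $L\operatorname{tr}J_f\to0$. Apply Fischer's inequality twice, and then $\Omega(t)\succeq c_ktJ_0$. For $u>0$,
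$$\det(I+uK)=\lim\det(I+uLJ)\le\liminf\det(I+uJ_0)\le\tau(u/c_k).$$
The left side is a polynomial in $u$ of degree $\operatorname{rank}K$. Let $u\to\infty$. □

**Remark 5.4.** Several ingredients are classical. Step 3 is the method of averaging. The bound on powers of a triangular matrix is of the kind developed by Gil' [10]. The passage from polynomial growth to nilpotency follows the Gelfand–Hille argument [11]. They apply uniformly in the dimension because of (5.1), which is a consequence of stationarity.

## 6. The Critical Context Law and Sums of Projections

### 6.1. The integrality obstruction

**Theorem 6.1 (Imported classical baseline: Fillmore [12]).** *A positive semidefinite matrix $K$ is a sum of orthogonal projections if and only if $\operatorname{tr}K$ is an integer and $\operatorname{tr}K\ge\operatorname{rank}K$.*

**Theorem 6.2 (Integrality theorem).** *Suppose that $\mathcal E_{\rm ctx}(L)=O(1/L)$. Then $\mathcal E_r\ge e^{-O(r)}$ under either of the following conditions:*

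(i) *the sequence $L\operatorname{tr}\Delta(L)$ has no integer limit point;*

(ii) *$L\Delta(L)\to K$, where $K$ is not a sum of orthogonal projections.*

*Proof.* Suppose that the process is superexponentially compressible. For each $\nu\ge1$, choose a predictor with $r\ge1$ states and excess risk at most $\epsilon=e^{-\nu r}$. Take its model, and put $N=\epsilon^{-1/4}$. By (4.3),
$$\max_{1\le j\le N}j\big(\|\widetilde\Delta(j)-\Delta(j)\|+|\widetilde\ell(j)-\ell(j)|\big)=O(\epsilon^{1/8})\to0. \tag{6.1}$$

We have $\log N=\nu r/4$. For fixed $\Lambda$ and large $\nu$, Lemma 5.2 therefore provides a $\Lambda$-separated $L\in[\Lambda,N/\Lambda]$. Let $\Lambda\to\infty$ slowly enough for this to remain true. Theorem 5.3 and (4.1) give a polynomial $\tau$ such that, along a subsequence,
$$\sum_{j=L}^{L+\lfloor tL\rfloor-1}\widetilde\ell(j)\longrightarrow\log\tau(t)\qquad(t\ge0). \tag{6.2}$$

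Since $\widetilde\ell$ is monotone, comparing difference quotients shows that $L\widetilde\ell(L+\lfloor tL\rfloor)\to\tau'(t)/\tau(t)$ for $t>0$. Also $j\ell(j)=j\operatorname{tr}\Delta(j)+O(1/j)$. By (6.1), every value of
$$(1+t)\tau'(t)/\tau(t),\qquad t>0,$$
is a limit point of $j\operatorname{tr}\Delta(j)$. The set of limit points is closed, so letting $t\to\infty$ shows that it contains the integer $\deg\tau$. This rules out (i).

Now suppose that $j\Delta(j)\to K$. Then (6.1) and (6.2) give $\tau(t)=(1+t)^{\operatorname{tr}K}$ and $L\widetilde\Delta(L)\to K$. Hence $\operatorname{tr}K=\deg\tau=\tau'(0)$, and Theorem 5.3 gives $\operatorname{rank}K\le\operatorname{tr}K$. By Theorem 6.1, this rules out (ii). □

**Corollary 6.3 (The FARIMA context law forces a state law).** *Let $0<|d|<\frac12$. Every process satisfying Assumption 2.1 and*
$$V_L-\Sigma=\frac{d^2}L\,\Sigma+o(1/L)$$
*has $\mathcal E_r\ge e^{-O(r)}$.*

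*Proof.* Here $K=d^2I_q$, whose trace is smaller than its rank. □

The hypothesis is the leading term of [1, Corollaries 6.16 and 9.26]. No fractional structure is assumed.

### 6.2. Every exceptional amplitude occurs

**Theorem 6.4 (Zero state defect).** *Let $K\ne0$ be a sum of orthogonal projections, and put $c=\operatorname{tr}K$. Some Gaussian process in $\mathbb C^q$ satisfying Assumption 2.1 has $L\Delta(L)\to K$ and $\mathcal E_c=0$. For $q=1$ one may take the real process $x_t=\varepsilon_t-\varepsilon_{t-c}$.*

*Proof.* Write $K=\sum_{j=1}^cu_ju_j^*$ with unit vectors $u_j$, and let $\zeta_1,\dots,\zeta_c$ be the $c$th roots of unity. Define recursively $D_j(z)=I-\bar\zeta_jz\,\Pi_j$, where $\Pi_j$ projects orthogonally onto the line through the nonzero vector $D_{j-1}(\zeta_j)\cdots D_1(\zeta_j)u_j$.

Set $D=D_c\cdots D_1$. Then $D(0)=I$ and $\det D=1-z^c$, so $D$ is outer. Moreover $\ker D(\zeta_j)=\mathbb Cu_j$.

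By the adjugate formula, a matrix polynomial $g$ equals $pD$ for a polynomial $p$ exactly when $g(\zeta_j)u_j=0$ for all $j$. In that case the degrees of $g$ and $p$ differ by at most $cq$.

For $g=I+\sum_{m=1}^ng_mz^m$, the excess covariance is $\sum_mg_mg_m^*$. Its Loewner minimum under these constraints is $U\Gamma_n^{-1}U^*$, where
$$U=[u_1\ \cdots\ u_c],\qquad (\Gamma_n)_{ij}=u_i^*u_j\sum_{m=1}^n(\bar\zeta_i\zeta_j)^m=n\delta_{ij}+O(1).$$
The matrix $\Delta(L)$ lies between the minima for $n=L\pm cq$. Hence $L\Delta(L)\to UU^*=K$.

For $\rho<1$, each $D_j(\rho z)^{-1}$ is a one-state error filter. Their series connection $Q(z)=D(\rho z)^{-1}$ has $c$ states. On the circle,
$$\|QD-I\|=\big\|D(\rho z)^{-1}\big(D(z)-D(\rho z)\big)\big\|\lesssim\frac{1-\rho}{\min_j|1-\rho\bar\zeta_jz|}.$$
By (2.1), the excess risk is $O(1-\rho)$. Let $\rho\uparrow1$. □

**Remark 6.5.** These spectral densities are singular at points of the circle, and the infimum $\mathcal E_c=0$ is approached as the poles tend to those points. The examples satisfy the Szegö assumption of [1], though not its ellipticity assumption.

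## 7. Sharpness at the Critical Exponent

We now show that exponential order is the correct strength in Theorem 6.2. The construction discretizes a fractional power by alternating poles and zeros, an idea familiar from filter design [13].

**Theorem 7.1 (Imported classical baseline: the pure Fisher–Hartwig determinant [14]).** *For $a>0$, the process with outer factor $(1-z)^a$ has*
$$V_L=\frac{\Gamma(L+1)\Gamma(L+1+2a)}{\Gamma(L+1+a)^2}=1+\frac{a^2}L+O(L^{-2}).$$

**Theorem 7.2 (Matching critical examples).** *Let $c>0$. There are scalar Gaussian processes with unit innovation variance as follows.*

(i) *For each $\delta>0$, one with $|L\mathcal E_{\rm ctx}(L)-c|\le\delta$ for large $L$ and $\mathcal E_r\lesssim e^{-hr}$ for some $h>0$.*

(ii) *For each nonnegative sequence $\omega(r)=o(r)$, one with $L\mathcal E_{\rm ctx}(L)\to c$ and $\mathcal E_r\le e^{-\omega(r)}$ for large $r$.*

*Part (ii) also holds for vector processes, with $L\Delta(L)\to K$ for any prescribed $K\succeq0$.*

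*Proof.* Write $a=\sqrt c=k+b$, where $k$ is an integer and $0\le b<1$. Choose $0=u_0<u_1<\cdots\to\infty$ with nonincreasing gaps $h_j=u_{j+1}-u_j\le1$. Put
$$\rho(u)=1-e^{-u},\qquad D(z)=(1-z)^k\prod_{j\ge0}\frac{1-\rho(u_j+bh_j)z}{1-\rho(u_j)z}.$$

*The state defect.* The $j$th factor has supremum norm at most $(1+\rho(u_{j+1}))/(1+\rho(u_j))$. The product over $j\ge m$ is therefore bounded by $1+e^{-u_m}$. Let $Q$ be $(1-\rho z)^{-k}$ times the inverses of the first $m$ factors, and let $\rho\uparrow1$. Formula (2.1) gives
$$\mathcal E_{k+m}\le3e^{-u_m}. \tag{7.1}$$

*Comparison with $(1-z)^a$.* Set
$$\varphi(u,z)=\frac{ze^{-u}}{1-\rho(u)z},\qquad \mathcal U=\bigcup_j[u_j,u_j+bh_j],\qquad \psi_m(z)=\int_{u_m}^\infty(b-\mathbf 1_{\mathcal U})\varphi\,du.$$
Since $\int_0^\infty\varphi\,du=-\log(1-z)$, we have $D=(1-z)^ae^{\psi_0}$.

On the disk, $|1-\rho(u)z|\ge\max\{e^{-u},|1-z|/2\}$. Consequently
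$$|\partial_u\varphi|\le\frac{|1-z|e^{-u}}{|1-\rho(u)z|^2},\qquad |\partial_z\partial_u\varphi|\le\frac{7e^{-u}}{|1-\rho(u)z|^2},\qquad \int_0^\infty\frac{e^{-u}\,du}{|1-\rho(u)z|^2}\le\frac4{|1-z|}.$$
The primitive of $b-\mathbf 1_{\mathcal U}$ that vanishes at $u_m$ is bounded by $h_m$ on $[u_m,\infty)$. Integration by parts yields
$$|\psi_m|\le4h_m,\qquad |\psi_m'(z)|\le28h_m/|1-z|. \tag{7.2}$$
In particular, $D$ is bounded and outer.

*The context defect.* Fix $m$, and let $f=e^{\pm\psi_m}$. By (7.2), $\|f-1\|_\infty=O(h_m)$, and rotation through an angle $t$ changes $f$ by $O(h_m|t|^{1/2})$ in $L^2$. The Fejér mean of $f$ of degree $n$ thus differs from $f$ by $O(h_m)$ uniformly and by $O(h_m/\sqrt n)$ in $L^2$.

The function $e^{\pm(\psi_0-\psi_m)}$ is analytic beyond the closed disk, so its Taylor polynomials converge geometrically. Multiplying the two approximants gives polynomials $p_\pm$ of degree at most $2n$, with $p_\pm(0)=1$. For large $n$, with absolute implied constants,
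$$\|p_\pm e^{\mp\psi_0}-1\|_\infty=O(h_m),\qquad \|p_\pm e^{\mp\psi_0}-1\|_2=O(h_m/\sqrt n).$$

Let $e(L)^2$ and $e_0(L)^2$ be the context defects for $D$ and $(1-z)^a$. Multiplying an optimal error polynomial by $p_\pm$ gives
$$e(L+2n)\le(1+O(h_m))\,e_0(L)+O(h_m/\sqrt n),$$
and the same inequality with $e$ and $e_0$ exchanged. Take $n=\lceil h_mL\rceil$, and use monotonicity and Theorem 7.1. For every $m$,
$$\limsup_{L\to\infty}\big|\sqrt L\,e(L)-a\big|=O_a(\sqrt{h_m}). \tag{7.3}$$

For (i), take all $h_j$ equal to a sufficiently small $h$, and apply (7.1) and (7.3). For (ii), take
$$h_j=\min\Big\{1,\ \sup_{i>j}\frac{\omega(i+k)+2}i\Big\}.$$
Then $h_j\downarrow0$ and $\sum h_j=\infty$. For large $m$, $u_m\ge mh_{m-1}\ge\omega(m+k)+2$. Again (7.1) and (7.3) give the claim.

For a matrix $K$, take independent scalar examples for its positive eigenvalues and white noise for its zero eigenvalues. Use the sequence $\log q+\max_{r<q(m+1)}\omega(r)=o(m)$ in each example. Assign $\lfloor r/q\rfloor$ states to each channel, and rotate the channels unitarily. □

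**Remark 7.3.** If $c$ is not an integer and $\delta$ is small, the process in (i) has $\mathcal E_r=e^{-\Theta(r)}$, by Theorem 6.2(i). Part (ii), with $c=d^2$, shows that the root-exponential law of [4] does not follow from the first-order FARIMA context law.

## 8. Summary and Remaining Targets

**Corollary 8.1 (Classification of superexponentially compressible power laws).** *Let $\beta>0$, and let $K\succeq0$ be nonzero. Among processes in $\mathbb C^q$ satisfying Assumption 2.1 and $L^\beta\Delta(L)\to K$, a superexponentially compressible one exists if and only if*
$$\boxed{\ \beta=1,\qquad \operatorname{tr}K\in\mathbb Z,\qquad \operatorname{tr}K\ge\operatorname{rank}K.\ }$$

*Proof.* Necessity follows from Theorems 3.3, 4.2, 6.1 and 6.2. Sufficiency follows from Theorems 6.1 and 6.4. □

Three questions are not settled here.

(1) The constant in Theorem 6.2 comes from compactness and is not explicit. How does it behave as the amplitude approaches an integer?

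(2) Does exact convergence to a nonexceptional $K$ force $\mathcal E_r=e^{-o(r)}$, at a rate depending on the process? Theorem 7.2(ii) excludes only a rate prescribed in advance.

(3) Does a remainder estimate, such as the $O(L^{-2})$ in [1, Corollary 9.26], force a stronger lower bound?
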